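# A Short Proof of One-Step Convergence for Sparse SVM

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou introduced a Newton method for the sparsity constrained dual support vector machine (SVM). His main theorem states that an iterate close to a stationary point is mapped exactly onto it. We prove this from the definitions by showing that the stationary point solves the nonsingular linear system that defines the next iterate. The proof needs one chain of inequalities and the continuity of the gradient. It uses no Lipschitz estimate, no mean value theorem and no cited result. One correction to the original is necessary, because the Jacobian displayed there lacks a block. With the true Jacobian, we obtain the whole theorem under its original hypotheses. For the matrix as displayed, we determine exactly when the conclusion holds, and we give a dataset of four samples on which the iterates converge to the stationary point but never reach it.

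**Index Terms**—sparse SVM, Newton method, one-step convergence, hard thresholding.

## 1 Introduction

A support vector machine [1] learns a classifier $\operatorname{sgn}(\langle w,x\rangle+b)$ from samples $x_1,\dots,x_m\in\mathbb R^n$ with labels $y_1,\dots,y_m\in\{-1,1\}$. The normal vector has the form $w=\sum_i\alpha_iy_ix_i$, where $\alpha$ solves a dual problem. Only the samples with $\alpha_i\ne0$ contribute, so a sparse $\alpha$ saves storage and computation.

Zhou [2] placed a bound on the number of nonzero entries of $\alpha$ in the dual problem and solved its stationary equations by a Newton method. The central result [2, Theorem 3.1] is that, near a stationary point, one step of the method gives that point exactly. This paper gives a short proof of that result.

### 1.1 Selective Literature Review

One line of related work concerns sparsity constraints. Beck and Eldar [3] introduced the notion of stationarity used here, and the rule for choosing the index set is that of hard thresholding pursuit [4]. Zhou, Xiu and Qi [5] wrote stationarity as a system of equations and applied Newton's method to it. Equality constraints were added in [6] and inequality constraints in [7]. The papers [5]–[7] establish local quadratic convergence for twice continuously differentiable objectives, a class that excludes the objective of [2].

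A second line concerns piecewise smooth equations. Kojima and Shindo [8] extended Newton's method to them, relying on the principle that a piece active near a solution is also active at the solution. Fischer and Kanzow [9] proved local one-step termination for linear complementarity problems. For certain piecewise linear systems, Brugnano and Casulli [10] and Mangasarian [11] wrote the Newton step as a linear system with a constant right-hand side. These results do not apply here as stated, since our residual can jump when the index set changes. We do borrow both the principle and the form of the step.

The only earlier proof of the theorem that we know is the one in [2]. It starts from the characterization of stationary points in [3, Lemma 2.2] and derives a Lipschitz bound for the gradient. It then locates the selected index sets, separately for an active and an inactive sparsity constraint. Finally, it shows that the Hessian is constant along a segment and applies a mean value theorem. From that proof we keep one observation, the identity $E(\alpha)\alpha^*=E(\alpha^*)\alpha^*$ for $\alpha$ near $\alpha^*$, with $E$ as in (2) below.

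### 1.2 Methodology

Fix $0<c<C$ and an integer $1\le s\le m$. Put $Q:=[y_1x_1\ \cdots\ y_mx_m]$ and $y:=(y_1,\dots,y_m)^\top$. The model of [2] is

$$
\min_{\alpha\in\mathbb R^m}\ \tfrac12\|Q\alpha\|^2+\tfrac12\langle E(\alpha)\alpha,\alpha\rangle-\langle\mathbf 1,\alpha\rangle
\quad\text{s.t.}\quad\langle\alpha,y\rangle=0,\ \ \|\alpha\|_0\le s, \tag{1}
$$

where $E(\alpha)$ is diagonal with

$$
E_{ii}(\alpha):=\begin{cases}1/C,&\alpha_i\ge0,\\ 1/c,&\alpha_i<0.\end{cases} \tag{2}
$$

A Newton step for (1) depends on the current point only through a set of $s$ indices and a pattern of signs. We never determine which set or pattern occurs. Strict inequalities survive small perturbations, so the choices made near a stationary point differ from those made at it only in how ties are broken. It remains to check that ties do no harm.

### 1.3 Contributions

C1) We prove one-step convergence for the Newton equation [2, (25)] under exactly the hypotheses of [2, Theorem 3.1]; see Theorem 3.1. The result covers active and inactive sparsity constraints, arbitrary tie-breaking, and starting points that are not sparse. The argument consists of the first two proofs in the appendix.

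C2) The matrix displayed as the Jacobian in [2, (23)], and used in the system [2, (26)] that Algorithm 1 of [2] solves, omits a block. Theorem 3.2 gives the exact error caused by the omission. When the sparsity constraint is active, that error vanishes at every nearby $s$-sparse iterate.

C3) For the system as displayed, [2, Theorem 3.1] is false in general; see Section 4. The full statement can therefore be proved only after a correction. Restoring the block adds no computational cost.

### 1.4 Preliminaries

Our notation, collected in Table 1, mostly follows [2].

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $[m]$, $\overline T$ | $\{1,\dots,m\}$ and $[m]\setminus T$ |
| $\alpha_T$, $Q_T$ | Entries of $\alpha$ and columns of $Q$ with indices in $T$ |
| $H_T$ | Principal submatrix of $H$ on $T$ |
| $\operatorname{supp}(\alpha)$, $\Vert\alpha\Vert_0$ | The set $\{i:\alpha_i\neq0\}$ and its size |
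| $\Vert\alpha\Vert_{[s]}$ | The $s$th largest of $\lvert\alpha_1\rvert,\dots,\lvert\alpha_m\rvert$ |
| $\mathbf 1$ | A vector of ones |
| $N(z,\delta)$ | Open Euclidean ball with centre $z$ and radius $\delta$ |

For a parameter $\eta>0$ and a point $z=(\alpha;b)\in\mathbb R^{m+1}$, set

$$
H(\alpha):=Q^\top Q+E(\alpha),\qquad g(z):=H(\alpha)\alpha-\mathbf 1+by,\qquad u(z):=\alpha-\eta g(z). \tag{3}
$$

Thus $g$ is the gradient in $\alpha$ of the Lagrangian of (1), and $H(\alpha)$ is positive definite. Both $g$ and $u$ are continuous, because

$$(E(\alpha)\alpha)_i=\max\{\alpha_i,0\}/C+\min\{\alpha_i,0\}/c.$$

We write $z^k=(\alpha^k;b^k)$, $z^*=(\alpha^*;b^*)$, $g^*:=g(z^*)$ and $u^*:=u(z^*)$.

### 1.5 Organization

Section 2 treats ties at a stationary point. Section 3 states the convergence results, Section 4 gives the counterexamples, and Section 5 concludes. The theorems are proved in the appendix.

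## 2 Optimality

For $v\in\mathbb R^m$, the possible choices of $s$ entries of largest magnitude form the family

$$
\mathbb T_s(v):=\{T\subseteq[m]:\ |T|=s,\ \ |v_i|\ge|v_j|\ \text{ for all } i\in T,\ j\notin T\}. \tag{4}
$$

Let $\mathbb P_s(v)$ be the set of $s$-sparse vectors nearest to $v$. The squared distance from $v$ to the vectors supported in $T$ is $\sum_{j\notin T}v_j^2$. Hence $\mathbb P_s(v)$ consists of the vectors that agree with $v$ on some $T\in\mathbb T_s(v)$ and vanish on $\overline T$.

### 2.1 $\eta$-Stationary Point

**Definition 2.1** ([2]). A point $z^*$ is an *$\eta$-stationary point* of (1) if

$$
\alpha^*\in\mathbb P_s(u^*)\qquad\text{and}\qquad\langle\alpha^*,y\rangle=0. \tag{5}
$$

As in [2], define the threshold

$$
\eta^*:=\begin{cases}\|\alpha^*\|_{[s]}\,/\,\|g^*\|_{[1]},&\|\alpha^*\|_0=s,\\ +\infty,&\|\alpha^*\|_0<s,\end{cases} \tag{6}
$$

where a zero denominator gives $+\infty$. For $|T|=s$, define the residual

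$$
F(z;T):=\big(g_T(z);\ \alpha_{\overline T};\ \langle\alpha_T,y_T\rangle\big). \tag{7}
$$

Below the threshold, it does not matter how ties in $u^*$ are broken.

**Theorem 2.1.** *If $z^*$ is an $\eta$-stationary point of (1) and $0<\eta<\eta^*$, then $F(z^*;T)=0$ for every $T\in\mathbb T_s(u^*)$.*

This fact is known in substance; see [5, Lemma 4] and [6, Lemma 2.2 and Theorem 3.2]. We prove it directly by comparing two members of $\mathbb T_s(u^*)$.

## 3 Newton Method

Given $T$, order the coordinates of $z$ as $(\alpha_T;\alpha_{\overline T};b)$ and put

$$
J(z;T):=\begin{bmatrix}H_T(\alpha)&Q_T^\top Q_{\overline T}&y_T\\ 0&I&0\\ y_T^\top&0&0\end{bmatrix},\qquad e:=\begin{bmatrix}\mathbf 1\\0\\0\end{bmatrix}. \tag{8}
$$

Since $E(\alpha)$ is diagonal, (3) and (7) give

$$
F(z;T)=J(z;T)\,z-e. \tag{9}
$$

So $F(\cdot\,;T)$ is piecewise affine and $J(z;T)$ is its Jacobian. Where $\alpha_i=0$, definition (2) selects the derivative from the right, as in [2].

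The matrix $J(z;T)$ is nonsingular. Indeed, if $J(z;T)d=0$, then $d_{\overline T}=0$, $y_T^\top d_T=0$ and $H_T(\alpha)d_T+d_{m+1}y_T=0$. Multiplying the last equation by $d_T^\top$ gives $d_T=0$, and then $d_{m+1}=0$.

Starting from any $z^0$, the Newton method [2, (24), (25)] repeats the following step:

$$
\text{choose } T_k\in\mathbb T_s(u(z^k)),\qquad\text{solve } J(z^k;T_k)(z^{k+1}-z^k)=-F(z^k;T_k). \tag{10}
$$

By (9), the equation in (10) is simply

$$
J(z^k;T_k)\,z^{k+1}=e. \tag{11}
$$

An implementation stops at a residual tolerance or an iteration limit. These tests only truncate the sequence and play no part in the proof in [2], so we study the untruncated sequence.

### 3.1 One-Step Convergence

**Theorem 3.1.** *Suppose that $z^*$ is an $\eta$-stationary point of (1) and $0<\eta<\eta^*$. Then there is $\delta^*>0$ with the following property. For every sequence generated by (10) and every $k\ge0$ with $z^k\in N(z^*,\delta^*)$,*

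$$
z^{k+1}=z^*\qquad\text{and}\qquad F(z^{k+1};T_{k+1})=0. \tag{12}
$$

In particular, the method meets any positive tolerance by step $k+1$. The radius $\delta^*$ depends neither on the starting point nor on the choices of $T_k$.

**Remark 3.1.** The proof uses the inclusion $\mathbb T_s(u(z))\subseteq\mathbb T_s(u^*)$ for $z$ near $z^*$. For smooth problems and sparse points, this inclusion appears in [6, Lemma 3.6]. There it comes with an explicit radius and is deduced from a Lipschitz estimate that locates the support. For our purpose continuity is enough.

### 3.2 Effect of the Omitted Block

Let $J_0(z;T)$ be the matrix in (8) with $Q_T^\top Q_{\overline T}$ replaced by zero. It is nonsingular by the same argument. This is the matrix displayed in [2, (23)], so the system [2, (26)] reads

$$
J_0(z^k;T_k)(z^{k+1}-z^k)=-F(z^k;T_k),\qquad T_k\in\mathbb T_s(u(z^k)). \tag{13}
$$

However, $g_T(z)$ depends on $\alpha_{\overline T}$, so $J_0$ is in general not the Jacobian of $F$. The mean value step in [2] treats it as such. The corresponding block is present in [5, (17)] and [6, (12)].

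**Theorem 3.2.** *Let $z^*$ and $\eta$ be as in Theorem 3.1, and let $\delta^*$ be the radius chosen in its proof. Let $\{z^k\}$ be generated by (13). If $z^k\in N(z^*,\delta^*)$, then*

$$
J_0(z^k;T_k)(z^{k+1}-z^*)=-(r^k;0;0),\qquad r^k:=Q_{T_k}^\top Q_{\overline T_k}\alpha^k_{\overline T_k}. \tag{14}
$$

*Consequently, the following statements hold.*

*a) For such $k$, the conclusion (12) holds if and only if $r^k=0$.*

*b) For such $k$, (12) holds if $\|\alpha^*\|_0=s$ and $\|\alpha^k\|_0\le s$. The last condition is automatic for $k\ge1$.*

*c) If $\|\alpha^*\|_0=s$, then $z^2=z^*$ for every $z^0$ sufficiently close to $z^*$.*

**Remark 3.2.** The wording of [2, Theorem 3.1] allows the radius to be chosen after the sequence. On that reading, part b) proves the statement verbatim for (13) whenever $\|\alpha^*\|_0=s$: if $\alpha^0$ is not $s$-sparse, shrink the ball to exclude $z^0$. When $\|\alpha^*\|_0<s$, Example 4.1 shows that even this reading fails.

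**Remark 3.3.** Both (11) and (13) set $\alpha^{k+1}_{\overline T_k}=0$ and then solve a system with the same matrix of order $s+1$. Only the right-hand sides differ, so the correct step is no more expensive.

## 4 Counterexamples

In both examples,

$$n=1,\quad m=4,\quad y=(1,-1,1,-1)^\top,\quad C=\tfrac12,\quad c=\tfrac14,\quad \eta=\tfrac1{10},\quad z^*=(\tfrac14,\tfrac14,0,0;\,0).$$

### 4.1 Inactive Sparsity Constraint

**Example 4.1.** Take the samples $1,-1,2,-2$ and $s=3$. Then $Q=[1\ 1\ 2\ 2]$ and $g^*=0$, so $z^*$ is $\eta$-stationary with $\eta^*=+\infty$. Put

$$v:=(1,5,4,0;\,4),\qquad v':=(5,1,0,4;\,-4).$$

At $z=z^*+tv$ with $0<|t|<1/20$, we have $\alpha_1,\alpha_2>0$ and $\kappa:=E_{33}(\alpha)\in\{2,4\}$. Hence

$$
g(z)=t\,(20,\ 20,\ 32+4\kappa,\ 24)^\top,\qquad
u(z)=\Big(\tfrac14-t,\ \ \tfrac14+3t,\ \ \tfrac{4-2\kappa}{5}\,t,\ \ -\tfrac{12}{5}\,t\Big)^\top.
$$

The third entry of $u(z)$ has strictly the smallest magnitude, which forces $T=\{1,2,4\}$. The step $d$ in (13) satisfies $d_3=-4t$ and

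$$
\begin{bmatrix}3&1&2&1\\1&3&2&-1\\2&2&6&-1\\1&-1&-1&0\end{bmatrix}
\begin{bmatrix}d_1\\d_2\\d_4\\d_5\end{bmatrix}
=-t\begin{bmatrix}20\\20\\24\\-4\end{bmatrix},
\qquad\text{so}\qquad
\begin{bmatrix}d_1\\d_2\\d_4\\d_5\end{bmatrix}=-\frac t5\begin{bmatrix}15\\27\\8\\12\end{bmatrix}.
$$

Therefore $z+d=z^*-\frac25tv'$.

The iteration is symmetric under the simultaneous exchanges $1\leftrightarrow2$, $3\leftrightarrow4$ and $b\leftrightarrow-b$, which fix $z^*$ and swap $v$ with $v'$. Starting from $z^0=z^*+tv$, it thus produces

$$
z^k=z^*+\Big(-\frac25\Big)^k t\cdot\begin{cases}v,&k\text{ even},\\ v',&k\text{ odd}.\end{cases} \tag{15}
$$

Every $\alpha^k$ is $s$-sparse, and the sequence enters every neighbourhood of $z^*$. Yet $z^k\ne z^*$ and $F(z^k;T_k)\ne0$ for all $k$.

The correct step (11) uses the same $4\times4$ matrix with right-hand side $(1,1,1,0)^\top$. Its solution is $(\frac14,\frac14,0,0)^\top$, which gives $z^1=z^*$.

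### 4.2 A Starting Point That Is Not Sparse

**Example 4.2.** Take the samples $1,-1,3,-3$ and $s=2$. Now $g^*=(0,0,\frac12,\frac12)^\top$, so $z^*$ is $\eta$-stationary with $\|\alpha^*\|_0=s$ and $\eta<\eta^*=\frac12$. Let $z^0=z^*+(0,0,t,0;0)$ with $t\neq0$ small. Then $T_0=\{1,2\}$ and $r^0=(3t,3t)^\top\neq0$. By (14), the iteration (13) gives $z^1\neq z^*$. So the two steps in Theorem 3.2 c) cannot be reduced to one.

## 5 Conclusion

One-step convergence for the sparse SVM holds because the stationary point solves every Newton system that can be formed near it. This requires only continuity and a check on ties. With the full Jacobian, the theorem of [2] is valid in its stated generality. Without the off-diagonal block, the step is exact precisely when the vector $r^k$ in (14) vanishes.

## Appendix: Proofs of All Theorems

### Proof of Theorem 2.1

By (5), there is $T_*\in\mathbb T_s(u^*)$ such that $\alpha^*$ agrees with $u^*$ on $T_*$ and vanishes elsewhere. That is, $g^*_{T_*}=0$ and $\alpha^*_{\overline T_*}=0$. Put $\mu:=\min_{l\in T_*}|u^*_l|=\|\alpha^*\|_{[s]}$.

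Let $T\in\mathbb T_s(u^*)$. For any $i\in T_*\setminus T$ and $j\in T\setminus T_*$, applying (4) first to $T$ and then to $T_*$ gives

$$
\mu\ \le\ |u_i^*|\ \le\ |u_j^*|\ \le\ \mu .
$$

Since $u_i^*=\alpha_i^*$ and $u_j^*=-\eta g_j^*$, we get $|\alpha_i^*|=\eta|g_j^*|=\mu$. If $\mu$ were positive, then $\|\alpha^*\|_0=s$, and $\eta<\eta^*$ would give $\eta|g_j^*|<\mu$. Hence $\alpha_i^*=g_j^*=0$.

The sets $T_*\setminus T$ and $T\setminus T_*$ have equal size, so each of their elements occurs in such a pair. Thus $g^*_T=0$ and $\alpha^*_{\overline T}=0$, and then $\langle\alpha^*_T,y_T\rangle=\langle\alpha^*,y\rangle=0$. ∎

### Proof of Theorem 3.1

By continuity, there is $\delta^*>0$ such that every $z\in N(z^*,\delta^*)$ satisfies the finitely many strict inequalities

$$
|u_i(z)|<|u_j(z)|\ \ \text{whenever } |u_i^*|<|u_j^*|,\qquad\quad
\alpha_i\alpha_i^*>0\ \ \text{whenever }\alpha_i^*\ne0. \tag{16}
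$$

Let $z^k\in N(z^*,\delta^*)$. By the first group of inequalities, no $i\in T_k$ and $j\notin T_k$ can have $|u_i^*|<|u_j^*|$. So $T_k\in\mathbb T_s(u^*)$, and $F(z^*;T_k)=0$ by Theorem 2.1. The second group gives $E(\alpha^k)\alpha^*=E(\alpha^*)\alpha^*$. With (9), these two facts yield

$$
J(z^k;T_k)\,z^*=J(z^*;T_k)\,z^*=F(z^*;T_k)+e=e. \tag{17}
$$

Thus $z^*$ solves the nonsingular system (11), and $z^{k+1}=z^*$. Then $T_{k+1}\in\mathbb T_s(u^*)$, so $F(z^{k+1};T_{k+1})=0$ by Theorem 2.1. ∎

### Proof of Theorem 3.2

Write $T=T_k$, and let $J$ and $J_0$ be the two matrices at $(z^k;T)$. The derivation of $F(z^*;T)=0$ and of (17) did not involve $z^{k+1}$, so both remain valid. In particular $\alpha^*_{\overline T}=0$, which gives $J_0z^*=Jz^*=e$. By (13) and (9),

$$
J_0z^{k+1}=e-(J-J_0)z^k=e-(r^k;0;0).
$$

Subtracting proves (14).

a) As $J_0$ is nonsingular, $z^{k+1}=z^*$ if and only if $r^k=0$. In that case $F(z^{k+1};T_{k+1})=0$ by Theorem 2.1.

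b) The set $\operatorname{supp}(\alpha^*)$ has $s$ elements. It lies in $T$, and by (16) it also lies in $\operatorname{supp}(\alpha^k)$. Both of these sets have at most $s$ elements, so all three coincide. Hence $\alpha^k_{\overline T}=0$ and $r^k=0$. For $k\ge1$, the second block row of (13) at step $k-1$ gives $\operatorname{supp}(\alpha^k)\subseteq T_{k-1}$, so $\|\alpha^k\|_0\le s$.

c) For $z^0\in N(z^*,\delta^*)$ we again have $T_0=\operatorname{supp}(\alpha^*)$. By (16), the matrix $J_0(z^0;T_0)=J_0(z^*;T_0)$ does not depend on $z^0$. Since $r^0\to0$ as $z^0\to z^*$, (14) places $z^1$ in $N(z^*,\delta^*)$ once $z^0$ is close enough to $z^*$. Now apply b) with $k=1$. ∎

## References

Equation and theorem numbers in [2], [5] and [6] refer to the arXiv versions.

[1] C. Cortes and V. Vapnik, "Support-vector networks," *Machine Learning*, vol. 20, pp. 273–297, 1995.

[2] S. Zhou, "Sparse SVM for sufficient data reduction," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, 2022. arXiv:2005.13771.

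[3] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: Optimality conditions and algorithms," *SIAM J. Optim.*, vol. 23, pp. 1480–1509, 2013.

[4] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, pp. 2543–2563, 2011.

[5] S. Zhou, N. Xiu, and H.-D. Qi, "Global and quadratic convergence of Newton hard-thresholding pursuit," *J. Mach. Learn. Res.*, vol. 22, 2021. arXiv:1901.02763.

[6] C. Zhao, N. Xiu, H.-D. Qi, and Z. Luo, "A Lagrange–Newton algorithm for sparse nonlinear programming," *Math. Program.*, vol. 195, 2022. arXiv:2004.13257.

[7] S. Li, S. Zhou, and Z. Luo, "Sparse quadratically constrained quadratic programming via semismooth Newton method," arXiv:2503.15109, 2025.

[8] M. Kojima and S. Shindo, "Extension of Newton and quasi-Newton methods to systems of PC¹ equations," *J. Oper. Res. Soc. Japan*, vol. 29, pp. 352–375, 1986.

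[9] A. Fischer and C. Kanzow, "On finite termination of an iterative method for linear complementarity problems," *Math. Program.*, vol. 74, pp. 279–292, 1996.

[10] L. Brugnano and V. Casulli, "Iterative solution of piecewise linear systems," *SIAM J. Sci. Comput.*, vol. 30, pp. 463–472, 2008.

[11] O. L. Mangasarian, "A generalized Newton method for absolute value equations," *Optim. Lett.*, vol. 3, pp. 101–108, 2009.
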